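# Censored Semi-Bandits with Shared Thresholds: The Optimal Cost of Threshold Estimation under Stochastic and Adversarial Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In censored semi-bandits, a learner repeatedly divides $Q$ units of resource among $K$ arms. An arm's loss is suppressed when its share reaches an unknown threshold. Suppose the thresholds take $n$ different values at resolution $\gamma$. The bound of Verma, Hanawal, Rajkumar and Sankaran for estimating them multiplies $n\log(Q/\gamma)$ by the largest gap, the inverse of the smallest mean loss, and a confidence factor. We remove all three factors, using an anytime algorithm that knows neither $n$ nor a lower bound on the means. We show that the remaining term $n\log(Q/\gamma)$ is optimal. More generally, this term can be replaced by the description length of the threshold vector. We then drop the stochastic assumption and prove a regret bound of $O(K\sqrt T+n\log(Q/\gamma)+K\log^2K)$ for arbitrary loss sequences. Its first two terms are unavoidable.

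## 1. Introduction

A bandit learner usually sees a sample from every arm it plays. When it allocates resources, a missing loss is ambiguous: the allocation may have been sufficient, or there may have been no loss to prevent. The *Censored Semi-Bandits* (CSB) model of Verma et al. [15, 16] describes this with one hidden threshold per arm. In applications, many arms share a threshold, and losses need not be stationary.

**Example 1:** (Patrolling, after [16]) Districts with the same layout may need the same patrol strength to deter crime, even though their crime rates differ. The planner does not know which districts are alike.

**Example 2:** (Server provisioning) A service survives a traffic burst only if it has enough memory. Many services run the same few programs, and bursts may follow no fixed distribution.

Let $n$ be the number of different thresholds, $\gamma$ the leftover resource per arm at the optimum, and $\epsilon$ a lower bound on the mean losses. Theorem 2 of [16] bounds the regret of the algorithm CSB-MK over $T$ rounds by

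$$
W_\delta\nabla_{\max}\Big[n\log_2\lceil 1+Q/\gamma\rceil+K\log_2(n+1)\Big]+O\Big(\sum_{i}\frac{\log^2(K')\log T}{\nabla_{i,\min}}\Big),
\qquad
W_\delta=\frac{\log\big(K\log_2\lceil1+Q/\gamma\rceil/\delta\big)}{\log(1/(1-\epsilon))}. \tag{1}
$$

The gaps $\nabla$ are defined in Section 2, and $K'\le K$ is discussed in Section 4.2. The algorithm needs $n$, $\epsilon$, $\gamma$ and a confidence level $\delta$ chosen from $T$. For $\epsilon\le1/2$, the factor $W_\delta\nabla_{\max}$ is at least $\frac12\log(K/\delta)$, and it can be of order $K\log(K/\delta)/\epsilon$. The same paper leaves open an anytime algorithm that benefits from $1<n<K$, and it lists adversarial losses as future work.

Our contributions are as follows.

- In Section 3, we give a threshold estimation procedure that shares information across arms. Its guarantee holds for every loss sequence.
- In Section 4, we replace the first term of (1) by $O(n\log(1+Q/\gamma))$, with a universal constant and without knowledge of $n$, $\epsilon$ or $T$. We prove a matching lower bound for this term.
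- In Section 5, we show that the same additive term suffices for adversarial losses, together with the optimal $K\sqrt T$ term.

These results concern regret. Our policies are not computationally efficient, and they take $\gamma$ as input, as the multiple-threshold algorithms of [16] do.

### 1.1 Related Work

The closest work is [16], which extends [15]. We take from it the model, the rounding of thresholds, the use of observed losses as lower bounds on thresholds, and the aim of reusing thresholds across arms.

Ledford and Regli [11] study a reward version with integer thresholds. Their search cost also contains the optimal value, $\log T$ and the inverse of a known lower bound on the means. Montanari et al. [12] consider random thresholds from a parametric family, and Bachoc et al. [3] consider known budget-to-success curves. Other threshold models appear in [1, 9]. We know of no earlier bound for CSB with unknown thresholds and adversarial losses. With known thresholds, the rate $K\sqrt T$ follows from [2].

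We use several existing tools. Searching at a posterior median is due to Horstein [8] and to Burnashev and Zigangirov [5]. Our confidence bounds follow ESCB [6], and the counting argument for them follows Degenne and Perchet [7]. Section 5 uses minimax duality as in [4], the entropy analysis of Thompson sampling from [14], and the square-root potential of [10]. The new parts are the probing scheme, the control of arms that cannot be given enough resource for a useful test, and the lower bound construction.

## 2. Problem Setting

There are $K\ge2$ arms with unknown thresholds $\theta_i\in(0,Q]$. Round $t$ proceeds as follows.

1. The **environment** has a hidden loss vector $X_t\in\{0,1\}^K$.
2. The **learner** chooses $a_t\in[0,Q]^K$ with $\sum_i a_{t,i}\le Q$.
3. **Feedback and loss:** the learner sees each $Y_{t,i}=X_{t,i}\mathbf 1\{a_{t,i}<\theta_i\}$ and pays their sum.

Arm $i$ is *protected* if $a_{t,i}\ge\theta_i$. For a vector $x$ and a set $S\subseteq[K]$, write $x(S)=\sum_{i\in S}x_i$ and $\bar S=[K]\setminus S$. The letter $C$ denotes a universal constant that may change between occurrences.

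In the stochastic setting, the $X_{t,i}$ are independent Bernoulli variables with means $\mu_i\in[0,1]$. An *optimal set* $S^\star$ minimizes $\mu(\bar S)$ subject to $\theta(S)\le Q$. Let $\Lambda^\star$ be the minimum. The gap in round $t$ and the regret are

$$\nabla_t=\sum_i\mu_i\mathbf 1\{a_{t,i}<\theta_i\}-\Lambda^\star,\qquad \mathcal R_T=\sum_{t\le T}\nabla_t .$$

Let $\nabla_{\max}=\mu(S^\star)$ be the largest gap. Let $\nabla_{i,\min}$ be the smallest positive gap of an allocation that leaves $i$ unprotected.

We assume that some mean is positive, since otherwise the regret is zero. Removing $i$ and one arm of positive mean from $S^\star$ then shows that $\nabla_{i,\min}\le2$.

### 2.1 Integer Levels and Description Length

The learner is given a resolution $\gamma\in(0,Q]$. Put

$$N=\lfloor Q/\gamma\rfloor,\qquad z_i=\lceil\theta_i/\gamma\rceil\in[N+1],\qquad J=1+\lceil\log_2(N+1)\rceil .$$

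An arm is at integer *level* $a$ if it receives $a\gamma$. It is then protected exactly when $a\ge z_i$. As in [16], $n$ is the number of different values among $z_1,\dots,z_K$.

**Assumption 1.** Some optimal set satisfies $z(S^\star)\le N$.

This holds whenever $K\gamma\le Q-\theta(S^\star)$, which covers the setting of [16]. It also holds with no leftover resource if all thresholds are multiples of $\gamma$.

Our policies use a distribution $\pi$ on $[N+1]^K$ with $\pi(z)>0$. The vector $z$ is fixed and is not assumed to be drawn from $\pi$. The bounds depend on its description length

$$H=\log(1/\pi(z)).$$

The default distribution $\pi_0$ draws $k$ uniformly from $[K]$, draws $k$ independent uniform values from $[N+1]$, and assigns each arm one of them independently and uniformly. It does not depend on $n$, and it gives

$$H\le\log K+n\log(N+1)+K\log n. \tag{2}$$

## 3. Threshold Estimation by Randomized Probing

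The procedure PROBE rests on two observations.

First, suppose an arm is placed at random either at level zero or at a test level. Given that a loss is seen, the distribution of the level depends on the threshold but not on the loss rate. Each loss can therefore be used as a noisy comparison, and no waiting time $W_\delta$ is needed.

Second, suppose the thresholds of several arms are known within a factor $1+1/K$. Emptying the largest of these arms releases enough resource to protect all the others. The remaining digits can then be learned while only a constant number of arms are at risk.

### 3.1 Algorithm: PROBE

**Lower bounds.** Initially $L_i=1$. A loss of arm $i$ at level $a$ replaces $L_i$ by $\max\{L_i,a+1\}$, so $L_i\le z_i$ always. The *slack* of a set is $s(S)=N-L(S)$. A set is *admissible* if $s(S)\ge0$.

**Coarse grid.** Let $g_0=0$ and $g_{k+1}=\lfloor(1+1/K)(g_k+1)\rfloor$. Let $u(x)$ be the smallest grid point that is at least $x$. For integers $x\ge1$,

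$$x\le u(x)\le(1+1/K)x .$$

Since $g_k+1\ge(1+1/K)^k\ge2^{k/K}$, we have $u(z_i)\in\{g_1,\dots,g_{KJ}\}$.

**Two searches.** Each arm has a *coarse* search with its own distribution $p_i$, initially uniform on $\{g_1,\dots,g_{KJ}\}$. Each arm also has a *fine* search. All fine searches share one distribution $p$ on threshold vectors, initially $\pi$. We use the following notation for whichever search is being discussed.

| Search | Target $v_i$ | Lower bound $\ell_i$ | $b_i$ is a median of | $b_i^-$ |
|---|---|---|---|---|
| coarse | $u(z_i)$ | $u(L_i)$ | $p_i$ | the grid point before $b_i$ |
| fine | $z_i$ | $L_i$ | coordinate $i$ under $p$ | $b_i-1$ |

Each search has a counter. It counts the level-zero losses of the arm in rounds when the arm is probed by that search. It is reset to zero whenever $\ell_i$ changes.

**Status.** Epoch $m\ge0$ consists of the rounds $2^m\le t<2^{m+1}$. Put

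$$\delta_m=(K2^{m+1})^{-3},\qquad \kappa_m=\lceil40\log(1/\delta_m)\rceil .$$

In a round of epoch $m$, an arm is *exact* if its fine counter is at least $\kappa_m$. Otherwise it is *near* if its coarse counter is at least $\kappa_m$. All other arms are *far*.

> **PROBE (one round).**
>
> **Input:** weights $w\ge0$, a set $S$, and a *plan* of integers $c_i\ge L_i$ for $i\in S$, with $c(S)\le N$.
>
> 1. Let $F$ be the far arms of $S$, and let $R=s(S)+L(F)$.
> 2. Probe coarsely each $i\in F$ with $u(2c_i)\le R$. Its *cap* is $h_i=u(2c_i)$.
> 3. Probe finely the other arms of $F$, the two near arms of $S$ with largest $L_i$, and the near arm of $S$ with largest $w_i$, as far as these exist. Their caps are $h_i=L_i+s(S)$.
> 4. Pack the coarsely probed arms into five groups, each with total cap at most $R$. Put the finely probed arms into five further groups, at most one in each. Groups may be empty.
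> 5. Choose one of the ten groups uniformly. Give each of its arms a uniformly chosen entry of the list
> $$h_i,\quad \ell_i,\quad \min\{b_i,h_i\},\quad \min\{b_i^-,h_i\}.$$
> Give level $L_i$ to the exact arms of $S$, level $u(L_i)$ to its unprobed near arms, and zero to all remaining arms.
> 6. Observe the losses. Update $p_i$ for every coarsely probed arm. Choose one of the five fine groups uniformly and independently, and update $p$ by its arm, if it has one. Update the lower bounds and counters.

To define the update in step 6, let $\nu$ be the distribution of the level of a probed arm $i$. For $v\ge1$, put

$$\nu^v(a)=\frac{\nu(a)\mathbf 1\{a<v\}}{\nu([0,v))}.$$

If the arm shows no loss, the distribution being updated is unchanged. If it shows a loss at level $a$, the weight of each hypothesis that assigns target $v$ to arm $i$ is multiplied by $\nu^v(a)$, and the weights are normalized.

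Note that $\nu(0)\ge9/10$, and that each listed level has probability at least $1/40$.

### 3.2 Analysis of PROBE

The following lemmas hold for any loss process and any sequence of inputs. They only require that the random choices in steps 5 and 6 be drawn afresh, independently of the past, the current input and $X_t$. All proofs are in the Appendix.

**Lemma 1.** *The groups in step 4 exist, and the levels in step 5 sum to at most $N$.*

Call a counter *misleading* in epoch $m$ if it is at least $\kappa_m$ while $\ell_i<v_i$.

**Lemma 2.** *The probability that some counter is misleading during epoch $m$ is at most $2(K2^{m+1})^{-2}$. In a round with no misleading counter, all unprobed arms of $S$ are protected, and no counter that is at least $\kappa_m$ is ever reset.*

Let $A_t$ be the set of probed arms. A probed arm is *within reach* if $z_i\le h_i$, and *out of reach* otherwise.

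**Lemma 3.** *For every $T\ge1$,*

$$\mathbb E\sum_{t\le T}\sum_{i\in A_t}X_{t,i}\mathbf 1\{i\text{ is within reach}\}\le C\big(H+K\log(KJT)\big).$$

It remains to control arms that are out of reach. Such an arm, if $X_{t,i}=1$, shows a loss at level $h_i$ with probability at least $1/40$. We call this event a *cap loss*. Sections 4 and 5 choose the plans so that cap losses are inexpensive.

## 4. Anytime Algorithm for Arms with Multiple Thresholds

The most optimistic set may have very little slack. Choosing it repeatedly could turn threshold estimation into a linear search. Our algorithm instead takes the set with the most slack among the nearly most optimistic sets. Its tolerance is comparable to the loss rate of the arms that will be probed.

### 4.1 Algorithm: CSB-MU

Round 1 uses $S=\emptyset$. Only observations at level zero count as *samples*. Consider a round $t$ of epoch $m\ge1$.

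**Optimistic losses.** Let $T_i\ge1$ be the number of samples of arm $i$ so far. Let $\hat\mu_{t,i}$ be the mean of the first $2^{\lfloor\log_2T_i\rfloor}$ of them. Put

$$f_m=K\log(m+2)+\log(1/\delta_m),\qquad \beta_t(S)=\Big(f_m\sum_{i\notin S}1/T_i\Big)^{1/2},$$

$$\lambda_t(S)=\max_{2^m\le t'\le t}\big(\hat\mu_{t'}(\bar S)-\beta_{t'}(S)\big),\qquad \Lambda_t=\min_{S\text{ admissible}}\lambda_t(S).$$

**Weights.** An arm is *young* in epoch $m$ if its samples before the epoch contain fewer than $\kappa_{m-1}$ losses. Throughout the epoch, $w_i=0$ for a young arm. For any other arm, $w_i$ is the mean of all its samples before the epoch.

Let $W_t(S)$ be the total weight of the far arms of $S$, plus the largest weight of a near arm of $S$ if there is one.

> **CSB-MU (round $t\ge2$).**
>
> 1. For $D\in\{2^k:k\in\mathbb Z\}$, let
> $$\mathcal C_t(D)=\big\{S\text{ admissible}:\ W_t(S)\ge D,\ \ \lambda_t(S)<D(\lfloor\Lambda_t/D\rfloor+1)\big\}.$$
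> 2. If all these families are empty, set $D_t=0$ and let $S_t$ be an admissible minimizer of $\lambda_t$. Otherwise let $D_t$ be the largest $D$ with $\mathcal C_t(D)\ne\emptyset$, and let $S_t$ have the largest slack in $\mathcal C_t(D_t)$.
> 3. Run PROBE with weights $w$, set $S_t$ and plan $c_i=L_i+\lfloor s(S_t)/K\rfloor$.

### 4.2 Analysis of CSB-MU

Call a round $t\ge2$ *good* if the following hold in every round $t'\le t$ of its epoch:

- no counter is misleading;
- $|\hat\mu_{t'}(\bar S)-\mu(\bar S)|\le\beta_{t'}(S)$ for every $S$;
- $\mu_i/2\le w_i\le2\mu_i$ for every arm that is not young.

A good round is *costly* if $\Lambda^\star-\Lambda_t<13D_t$. In the other good rounds, the optimism of $\Lambda_t$ offsets both the tolerance and the losses of the probed arms.

**Lemma 4.** *Under Assumption 1, for $T\ge2$,*

$$\mathbb E\sum_{t\le T}D_t\mathbf 1\{t\text{ is costly}\}\le C\big(H+K\log J+K\log^2K\log T\big).$$

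We can now state the main result.

**Theorem 1.** *Under Assumption 1, CSB-MU satisfies, for every $T\ge2$,*

$$\mathbb E[\mathcal R_T]\le C\Big(H+K\log J+\sum_{i\in[K]}\frac{\log^2K\,(\log T+K\log K)}{\nabla_{i,\min}}\Big).$$

**Corollary 1.** *With $\pi=\pi_0$, CSB-MU uses only $K$, $Q$ and $\gamma$, and*

$$\boxed{\ \mathbb E[\mathcal R_T]\le C\,n\log(1+Q/\gamma)+C\sum_{i\in[K]}\frac{\log^2K\,(\log T+K\log K)}{\nabla_{i,\min}}.\ }$$

The corollary follows from (2), the inequality $K\log J\le K\log K+J$, and $\nabla_{i,\min}\le2$.

The coefficient of $\log T$ is that of (1) with $K'=K$. In the result of Perrault et al. [13] behind (1), $K'$ is the size of the largest superarm. Superarms here are sets of unprotected arms, so this size is $K$. If $K'$ is instead read as the largest number of arms that can be protected together, our coefficient has $\log^2K$ in place of $\log^2K'$. Corollary 1 hides no additive terms, whereas the $O(\cdot)$ in (1) hides one that is exponential in the size of the optimal superarm.

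Theorem 1 also covers other kinds of similarity between arms. Suppose $\theta_i=\langle x_i,\vartheta\rangle$ for known features $x_i\in\mathbb R^d$ and unknown $\vartheta$. Then $z$ is determined by the membership of $\vartheta$ in $KN$ half-spaces, so it has at most $(KN+1)^d$ possible values. The uniform distribution on these gives $H\le d\log(KN+1)$.

**Lower bound.** The first term of Corollary 1 is necessary even when the means are known.

**Theorem 2.** *Let $4\le n\le K$. There are a mean vector $\mu\in(0,1]^K$ and a number $\gamma_0>0$, depending only on $n$ and $K$, with the following property. Suppose $\gamma/Q\le\gamma_0$ and*

$$T\ge T_0=\big\lceil4n\,10^{\lfloor(n-1)/3\rfloor}\log(Q/\gamma)\big\rceil .$$

*Then for every policy there is an instance with means $\mu$, at most $n$ different thresholds and leftover resource $K\gamma$, on which*

$$\mathbb E[\mathcal R_T]\ge\frac{n}{432}\log(Q/\gamma).$$

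*All positive gaps of this instance are at least $10^{-n}$.*

At $T=T_0$, the second term of Corollary 1 is $O(\log\log(Q/\gamma))$ on these instances, for fixed $K$. The upper and lower bounds therefore agree up to a universal constant as $\gamma\to0$. Table 1 compares the guarantees.

| Algorithm | Inputs besides $K,Q,\gamma$ | First term of the regret bound |
|---|---|---|
| CSB-MK [16] | $n,\epsilon,T$ | $W_\delta\nabla_{\max}\big[n\log_2\lceil1+Q/\gamma\rceil+K\log_2(n+1)\big]$ |
| CSB-DU [16] | none | $\nabla_{\max}\sum_{i:\mu_i>0}\lfloor\theta_i/\gamma\rfloor/\mu_i$ |
| CSB-MU | none | $C\,n\log(1+Q/\gamma)$ |

*Table 1. The cost of threshold estimation.*

## 5. CSB Problems with Adversarial Losses

Now let $X_1,\dots,X_T$ be an arbitrary sequence fixed before play. The regret is

$$\mathcal R^{\rm adv}_T=\sum_{t\le T}\sum_iY_{t,i}-\min_{S:\,z(S)\le N}\sum_{t\le T}X_t(\bar S).$$

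The comparison class contains every set that can be protected with $K\gamma$ resource left over.

**Theorem 3.** *For every $K,Q,\gamma,T$ and $\pi$, there is a policy such that, for all thresholds with $\pi(z)>0$ and all loss sequences,*

$$\mathbb E[\mathcal R_T^{\rm adv}]\le C\big(K\sqrt T+H+K\log^2(KJ)\big).$$

The proof uses minimax duality. Against any given prior, it supplies PROBE with plans drawn by Thompson sampling. The resulting policy is a solution of a finite zero-sum game.

**Corollary 2.** *There is a policy that does not know $n$ and satisfies*

$$\mathbb E[\mathcal R_T^{\rm adv}]\le C\big(K\sqrt T+n\log(1+Q/\gamma)+K\log^2K\big).$$

*Suppose $4\le n\le K$, $\gamma/Q$ is sufficiently small in terms of $K$, and $T\ge T_0$. Then the minimax regret over instances with at most $n$ different thresholds is $\Theta\big(K\sqrt T+n\log(Q/\gamma)\big)$, with universal constants.*

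## 6. Conclusion and Future Extensions

Estimating $n$ shared thresholds to resolution $\gamma$ contributes $\Theta(n\log(Q/\gamma))$ to the worst-case regret as $\gamma\to0$, for $n\ge4$. This holds for both stochastic and adversarial losses, and it requires no knowledge of $n$ or of the loss rates.

Several questions remain open. CSB-MU enumerates sets and threshold vectors, so an efficient implementation would be useful. We have not shown that its coefficient of $\log T$ is optimal. The adversarial policy knows $T$ and is obtained by duality, and it would be interesting to find one explicit policy with both guarantees.

## Appendix

Throughout, $M=\lfloor\log_2T\rfloor$, so $\kappa_M\le C\log(KT)$.

### Missing proofs from Section 3

**Proof of Lemma 1.** We have $c(F)\le N-L(S\setminus F)=R$ and $u(2c_i)\le3c_i$. A finely probed far arm has $c_i>R/3$, so there are at most two such arms. Hence at most five arms are probed finely.

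Each coarse cap is at most $R$, and these caps sum to at most $3R$. Start with singleton groups, and merge two groups whenever their total cap is at most $R$. At the end, any two groups have total cap above $R$. Six groups would have total cap above $3R$, so at most five remain.

For feasibility, start from levels $L_i$ on $S$, which leave $s(S)$ unused. Every listed level is at most the arm's cap. A chosen fine arm thus uses at most its own $L_i$ plus $s(S)$. A chosen coarse group uses at most $L(F)+s(S)$, and the other far arms receive zero.

It remains to pay for raising the unprobed near arms. If there are any, then the two near arms with largest $L_i$ lie in different groups. One of them, say $j$, receives zero and releases $L_j$. Each unprobed near arm needs an extra $u(L_i)-L_i\le L_j/K$, so the released amount suffices. ∎

**Proof of Lemma 2.** Fix an arm, one of its searches, and a starting round at which $\ell_i<v_i$. Whenever the arm is probed by this search and $X_{t,i}=1$, it receives level $\ell_i$ with conditional probability at least $1/40$. This produces a loss and changes $\ell_i$.

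The probability that $\kappa_m$ such rounds pass without a change is at most $(39/40)^{\kappa_m}\le\delta_m$. The counter increases only in such rounds. A union bound over $2K$ counters and $2^{m+1}$ starting rounds proves the first claim.

A counter that is at least $\kappa_m$ and is not misleading has $\ell_i=v_i$. This lower bound never changes again, and level $\ell_i$ protects the arm. The remaining claims follow. ∎

**Proof of Lemma 3.** Coarse probing uses only grid levels. So in either search, the level $a$ of a probed arm fails to protect it exactly when $a<v_i$. An arm within reach has $\ell_i\le v_i\le h_i$. We count the pairs $(t,i)$ in which $i$ is within reach and $X_{t,i}=1$, in three cases.

*Case 1: $\ell_i=v_i$.* The counter is never reset again, and each such pair increases it with probability at least $9/10$. The search probes the arm only while the counter is below $\kappa_M$. The expected number of these pairs is at most $\frac{20}9K\kappa_M$.

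*Case 2: $\ell_i<v_i=b_i$.* With probability at least $1/40$, the arm receives level $b_i^-$ and shows a loss. From then on $\ell_i=v_i$. The expected number of these pairs is at most $80K$.

*Case 3: $b_i\ne v_i$.* Let $\bar\nu$ be the average of $\nu^v$ under the current distribution of the search. An update at level $a$ multiplies the probability of the true hypothesis by $\nu^{v_i}(a)/\bar\nu(a)$. For any probed arm with $X_{t,i}=1$, within reach or not, its update therefore increases the logarithm of that probability in expectation by

$$\nu([0,v_i))\,\mathrm{KL}(\nu^{v_i}\,\|\,\bar\nu)\ge0. \tag{3}$$

For the shared distribution $p$, the expected increase is one fifth of the sum of (3) over the finely probed arms with $X_{t,i}=1$.

We show that (3) is bounded below in Case 3.

- If $b_i<v_i$, then $a=b_i$ is a listed level and $\nu^{v_i}(a)\ge\nu(a)$. Targets above $b_i$ have mass at most $1/2$, and $\nu(0)\ge9/10$. Hence $\bar\nu(a)\le\frac59\nu(a)$.
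- If $b_i>v_i$, then $a=\min\{b_i^-,h_i\}\ge v_i$, so $\nu^{v_i}(a)=0$. Targets at least $b_i$ have mass at least $1/2$. Hence $\bar\nu(a)\ge\frac12\nu(a)$.

In both cases the total variation distance is at least $1/90$. By Pinsker's inequality, (3) is at least $\frac9{10}\cdot\frac2{90^2}$.

The log-probabilities of the true hypotheses never exceed zero. They start at $-H$ for $p$ and at $-\log(KJ)$ for each $p_i$. The expected number of pairs in Case 3 is thus at most $C(H+K\log(KJ))$. ∎

### Missing proofs from Section 4

We first record some properties of the selected set. If $D_t>0$ and $W_t(S_t)\ge2D_t$, then $S_t\in\mathcal C_t(2D_t)$, because

$$D(\lfloor\Lambda_t/D\rfloor+1)\le2D(\lfloor\Lambda_t/(2D)\rfloor+1).$$

This contradicts the choice of $D_t$. If $D_t=0$, then $W_t(S_t)=0$, since otherwise $S_t\in\mathcal C_t(D)$ for small $D$. So $D_t\le W_t(S_t)\le2D_t$ in all cases.

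The set $A_t$ consists of all far arms of $S_t$ and at most three near arms, including the heaviest. Therefore

$$\lambda_t(S_t)\le\Lambda_t+D_t,\qquad D_t\le w(A_t)\le6D_t,\qquad w_i\le2D_t\ \text{ for }i\in A_t. \tag{4}$$

The set $S^\star$ of Assumption 1 is always admissible. In a good round,

$$\mu(\bar S)-2\beta_t(S)\le\lambda_t(S)\le\mu(\bar S)\ \text{ for all }S,\qquad \Lambda_t\le\Lambda^\star. \tag{5}$$

Whether a round is good or costly is determined by the instance and the history before that round.

**Proof of Lemma 4.** In a costly round, $D_t>0$ by (5). Let $A'_t=\{i\in A_t:w_i\ge D_t/(2K)\}$. The other probed arms have total weight at most $D_t/2$, so (4) gives

$$D_t\le2w(A'_t)\le4\mu(A'_t).$$

Lemma 3 bounds the contribution of arms within reach. The expected sum of $\mu_i$ over out-of-reach arms of $A'_t$ in costly rounds is at most 40 times the expected number of their cap losses in those rounds. We bound this number on every sample path.

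Fix an epoch and an arm $i$. If $i\in A_t'$, then $w_i/2\le D_t\le2Kw_i$, which allows at most $3+\log_2K$ values of $D_t$. For each value $D$, a costly round has $\Lambda_t\in(\Lambda^\star-13D,\Lambda^\star]$. This allows at most 14 values of $\lfloor\Lambda_t/D\rfloor$. Fix both values, and let $t_1<\dots<t_r$ be the corresponding rounds with a cap loss of $i$.

During the good rounds of an epoch, $\lambda_t(S)$ does not decrease and the slack $s_t(S)$ does not increase. By Lemma 2, statuses only advance in the order far, near, exact, so $W_t(S)$ does not increase. Hence $S_{t_k}\in\mathcal C_{t_j}(D)$ for $j<k$.

The choice of the largest slack gives $s_{t_j}(S_{t_k})\le s_{t_j}(S_{t_j})$. Since $S_{t_k}$ contains $i$ and is still admissible in round $t_k$,

$$L_i(t_k)\le L_i(t_j)+s_{t_j}(S_{t_j}). \tag{6}$$

A fine cap loss in round $t_j$ would violate (6). So the first $r-1$ cap losses are coarse.

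A coarse cap loss raises $L_i$ to at least

$$2c_i+1\ge\max\{2L_i,\ L_i+s(S_t)/K\}.$$

Put $B=L_i(t_1)+s_{t_1}(S_{t_1})$. For $r\ge2$, we get $2^{r-2}B/K\le L_i(t_r)\le B$. Thus $r\le2+\log_2K$.

Summing over arms, epochs and the two fixed values gives at most $CK\log^2K\,(M+1)$ cap losses. Together with Lemma 3, this proves the claim. ∎

**Proof of Theorem 1.** Round 1 costs at most $K$. We treat the other rounds in four steps.

*Step 1: rounds that are not good.* The decision to sample an arm is independent of the current losses. The successive samples of the arms can therefore be treated as independent IID sequences.

Fix an epoch $m\ge1$. There are at most $(m+2)^K$ ways to choose $\bar S$ and a sample size $k_i\in\{1,2,4,\dots,2^m\}$ for each $i\in\bar S$. For each choice, Hoeffding's inequality bounds by $2e^{-f_m}$ the probability that the sum of empirical means deviates by more than $(\frac12f_m\sum_i1/k_i)^{1/2}$. The algorithm uses $k_i>T_i/2$. Hence its confidence bounds fail during the epoch with probability at most $2\delta_m$.

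If $U$ is binomial with mean $k\mu_i$, the multiplicative Chernoff bounds give

$$\mathbb P\big(U\ge\max\{\kappa,2k\mu_i\}\big)\le e^{-\kappa/6},\qquad \mathbb P\big(\kappa\le U<k\mu_i/2\big)\le e^{-\kappa/4}.$$

A union bound over arms and $k\le2^m$ shows that the condition on the weights fails with probability at most $K2^{m+1}e^{-\kappa_{m-1}/6}\le K2^{m+1}\delta_m$.

With Lemma 2, the epoch contains a round that is not good with probability at most $4(K2^{m+1})^{-2}$. The epoch costs at most $K2^m$. Over all epochs, these rounds contribute at most 1 to the expected regret.

*Step 2: young arms.* Let $y_t$ be the sum of the means of the young arms. Call a round of epoch $m$ *early* for $i$ if $i$ has had fewer than $\kappa_m$ level-zero losses before it.

In an early round the arm is far, so it is at level zero with probability at least $9/10$. At most $\kappa_M$ level-zero losses occur in early rounds up to $T$. Hence $\mu_i$ times the expected number of early rounds is at most $\frac{10}9\kappa_M$.

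If $i$ is young in epoch $m$, then all of epoch $m-1$ was early for $i$. Epoch lengths double, so

$$\mathbb E\sum_{2\le t\le T}y_t\le\tfrac{20}9K\kappa_M. \tag{7}$$

*Step 3: good rounds with a large gap.* In a good round, (4) gives $\mu(A_t)\le12D_t+y_t$. By Lemma 2, (4) and (5),

$$
\begin{aligned}
\nabla_t&\le\mu(\bar S_t)+\mu(A_t)-\Lambda^\star\\
&\le2\beta_t(S_t)+y_t+13D_t-(\Lambda^\star-\Lambda_t)\\
&\le2\beta_t(S_t)+y_t+13D_t\mathbf 1\{t\text{ is costly}\}.
\end{aligned}
$$

If $\nabla_t>4\beta_t(S_t)$, it follows that $\nabla_t\le2y_t+26D_t\mathbf 1\{t\text{ is costly}\}$. By (7) and Lemma 4, these rounds contribute at most $C(H+K\log J+K\log^2K\log T)$.

*Step 4: rounds with $0<\nabla_t\le4\beta_t(S_t)$.* This is a version of the counting argument in [7]. Put $\Gamma=16f_M(1+\log K)$.

For some $k\in[K]$, at least $k$ arms outside $S_t$ have $T_i\le\Gamma k/\nabla_t^2$. Otherwise, sorting the counts would give $\sum_{i\notin S_t}1/T_i<\nabla_t^2/(16f_M)$, a contradiction. Charge $\nabla_t/k$ to each of $k$ such arms.

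A charged arm is at level zero. Thus $\nabla_t\ge\nabla_{i,\min}$, and the arm is charged at most once for each value $j$ of $T_i$. With $j_0=\Gamma/\nabla_{i,\min}^2$, a charge requires $j\le Kj_0$. Its size is at most

$$\min\Big\{\nabla_t,\frac{\Gamma}{j\nabla_t}\Big\}\le\min\Big\{\sqrt{\Gamma/j},\frac{\Gamma}{j\nabla_{i,\min}}\Big\}.$$

Use the first bound for $j\le j_0$ and the second for $j>j_0$. The total charge to arm $i$ is at most $\Gamma(3+\log K)/\nabla_{i,\min}$.

Finally, $K\log(M+2)\le K\log K+M+2$, so $f_M\le C(\log T+K\log K)$. Since $\nabla_{i,\min}\le2$, the sum in the theorem also absorbs $K\log^2K\log T$. ∎

**Proof of Theorem 2.** Rescale so that $Q=1$. Regret is nondecreasing in $T$, so take $T=T_0$. Put

$$k=\lfloor(n-1)/3\rfloor\ge n/6,\qquad \epsilon_j=10^{-j},\qquad \eta=K\gamma,\qquad D=\lfloor\epsilon_k/(2\eta)\rfloor .$$

Choose $\gamma_0$ so that $D\ge8T_0\gamma^{-1/2}$ whenever $\gamma\le\gamma_0$. In particular, $\eta<\epsilon_k$. For $j\in[k]$, draw $y_j$ independently and uniformly from $\{\epsilon_j+2l\eta:l\in[D]\}$.

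*The base instance.* Block $j$ has three arms:

- a large arm with threshold $1-3\epsilon_j$ and mean $1-\frac32\epsilon_j$;
- two small arms, each with mean $\epsilon_j$, and with thresholds $3\epsilon_j-y_j$ and $y_j+\eta$.

Both small thresholds are at least $\epsilon_j$. The remaining $K-3k\ge1$ arms are *safe* arms, with threshold $1-\eta$ and mean 1.

Protecting a safe arm saves mean loss 1 and leaves room for no other arm. A protected set containing the large arm of block $j$ contains no other large arm, no small arm of an earlier block, and at most one small arm of block $j$. It saves at most

$$1-\tfrac32\epsilon_j+\epsilon_j+\tfrac29\epsilon_j\le1-\epsilon_j/4 .$$

A set of small arms saves at most $2/9$. So a safe arm is optimal, with leftover $\eta$.

Say that a round *tests* block $j$ if it gives at least $\epsilon_j$ to one of that block's small arms. Such a round cannot protect a safe arm or the large arm of a later block. Its gap is therefore at least $\epsilon_j/4$. Since the $\epsilon_j$ decrease geometrically, the gap is at least $\frac9{40}\sum_{j\text{ tested}}\epsilon_j$.

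A *trial* of block $j$ is a pair $(t,i)$ in which $i$ is a small arm of that block, $a_{t,i}\ge\epsilon_j$ and $X_{t,i}=1$. Let $V_j$ be the number of trials. A testing round produces at most $2\epsilon_j$ trials in expectation. In the base instance, this gives

$$\mathbb E[\mathcal R_{T_0}]\ge\frac19\sum_{j\le k}\mathbb E[V_j]. \tag{8}$$

*The alternatives.* Alternative $j$ changes the threshold $y_j+\eta$ to $y_j-\eta$, which is still at least $\epsilon_j$. Block $j$ then fits with leftover $\eta$ and saves $1+\epsilon_j/2$. Every other feasible set saves at most 1. All the instances have at most $3k+1\le n$ different thresholds, and their positive gaps are at least $\epsilon_k/4\ge10^{-n}$.

A *hit* on block $j$ is an allocation in $[y_j-\eta,y_j+\eta)$ to its second small arm. Protecting the whole block in alternative $j$ requires a hit. Until the first hit, the base instance and alternative $j$ produce the same observations when run with the same losses and randomness.

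Suppose that, for some $j$, there is no hit with probability at least $1/2$. Then the average regret in alternative $j$ is at least $T_0\epsilon_j/4\ge n\log(1/\gamma)$, and we are done.

*Counting trials.* Otherwise, each block is hit with probability at least $1/2$ in the base instance. Fix the losses, the policy's randomness, and all $y_{j'}$ with $j'\ne j$. The run then depends on $y_j$ only through the binary outcomes of the trials of block $j$.

The possible outcome strings form a prefix-free set. So the runs with $V_j\le v$ comprise at most $2^v$ allocation sequences. Each sequence meets at most $T_0$ of the $D$ disjoint intervals that define a hit. Hence

$$\mathbb P(\text{block }j\text{ is hit and }V_j\le v)\le2^vT_0/D .$$

Take $v=\lfloor\log_2(D/(4T_0))\rfloor\ge\frac12\log(1/\gamma)$. Then $\mathbb P(V_j>v)\ge1/4$. By (8), the average regret is at least $kv/36\ge n\log(1/\gamma)/432$. Some choice of $(y_j)$ attains this average. ∎

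### Missing proofs from Section 5

**Proof of Theorem 3.** Consider a zero-sum game. Nature chooses $z$ with $\pi(z)>0$, a loss sequence $X$, and a set $S^\circ$ with $z(S^\circ)\le N$. The learner chooses a deterministic policy with integer levels. The payoff is the regret against $S^\circ$ minus $C\log(1/\pi(z))$.

Both strategy sets are finite. By the minimax theorem, it suffices to give, for each prior on $(z,X,S^\circ)$, a policy with Bayesian regret at most

$$C\big(\mathbb E[H]+K\sqrt T+K\log^2(KJ)\big).$$

Let $\mathbb P_t$ and $\mathbb E_t$ condition on everything seen or drawn before round $t$. In round $t$, draw $(\tilde z,\tilde S)$ from the posterior of $(z,S^\circ)$, independently of the truth given the past. Run PROBE with set $\tilde S$, plan $c_i=\tilde z_i$ and weights $w=0$. This input is valid because $\tilde z\ge L$. Let $O_t$ consist of the round's random choices and observations.

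Lemmas 2 and 3 apply conditionally on the truth. Rounds with a misleading counter contribute at most 1 in expectation. In every other round, the loss is at most

$$X_t([K]\setminus\tilde S)+X_t(A_t).$$

Lemma 3 handles probed arms within reach. Three terms remain.

*Step 1: the choice of set.* We use the potential of [10]. Fix $i$, and put

$$E=\{i\notin S^\circ\},\qquad y_t=\mathbb P_t(E),\qquad d_t=\mathbb E_t[X_{t,i}]-\mathbb E_t[X_{t,i}\mid E],$$

with $d_t=0$ if $y_t=0$. Then

$$\mathbb E_t\big[X_{t,i}(\mathbf 1\{i\notin\tilde S\}-\mathbf 1_E)\big]=y_td_t .$$

The learner's random choices have the same law under $\mathbb P_t$ and $\mathbb P_t(\cdot\mid E)$. With probability $y_t$ they leave $i$ outside $\tilde S$, which reveals $X_{t,i}$. Two laws at total variation distance at least $|d_t|$ have Hellinger affinity at most $1-d_t^2/2$. Bayes' rule therefore gives

$$\mathbb E_t\sqrt{y_{t+1}}=\sqrt{y_t}\sum_o\sqrt{\mathbb P_t(O_t=o)\,\mathbb P_t(O_t=o\mid E)}\le\sqrt{y_t}\,(1-y_td_t^2/2).$$

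Thus $\mathbb E\sum_ty_t^{3/2}d_t^2\le2$. Since $y_t\le1$, the Cauchy–Schwarz inequality gives $\mathbb E\sum_ty_td_t\le\sqrt{2T}$. The total over arms is at most $K\sqrt{2T}$.

*Step 2: finely probed arms out of reach.* Given the past and the truth, let $q_{t,i}$ be the probability that the draw makes $i$ finely probed and out of reach.

Let $\rho_t$ be the $\mathbb P_t$-mass of those values of $S^\circ$ that have probability zero under $\mathbb P_{t+1}$. The KL divergence of the new posterior of $S^\circ$ from the old one is at least $-\log(1-\rho_t)\ge\rho_t$. The expected divergences sum to at most the entropy of $S^\circ$. Hence $\mathbb E\sum_t\rho_t\le K$.

A fine cap loss of $i$ proves $z_i>L_i+s(\tilde S)$. It rules out every set $S\ni i$ with $s(S)\le s(\tilde S)$, where slacks are taken before the update.

Consider two independent draws. By symmetry, with probability at least $q_{t,i}^2/2$, both lie in the event defining $q_{t,i}$ and the second has no more slack than the first. The cap is used with probability at least $1/40$, and at most one fine arm receives its cap in a round. Therefore

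$$\mathbb E[\rho_t]\ge\frac1{80}\,\mathbb E\sum_iX_{t,i}q_{t,i}^2 .$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{t,i}X_{t,i}q_{t,i}\le\sqrt{KT\cdot80K}\le9K\sqrt T. \tag{9}$$

*Step 3: coarsely probed arms out of reach.* Fix $i$. Put $\sigma=\lceil\log_2z_i\rceil$ and $\tilde\sigma=\lceil\log_2\tilde z_i\rceil$. Both lie in $\{0,\dots,J-1\}$.

A coarse cap loss proves $z_i>2\tilde z_i\ge2^{\tilde\sigma}$. It follows that $\sigma>\tilde\sigma$, and that all later draws have a larger value of $\tilde\sigma$. So at most two coarse cap losses have $\tilde\sigma\ge\sigma-2$. Such draws contribute at most 80 in expectation for arm $i$.

For the other draws, condition on $\sigma=j$ and let

$$B=\{i\in\tilde S,\ \tilde\sigma\le j-3\}.$$

For $a\le j-3$, put $x_a=\mathbb P_t(i\in S^\circ,\sigma=a)$. Then $x=\sum_ax_a$ is the probability of $B$. Let $r$ be the probability that $B$ occurs and $i$ is probed coarsely. These quantities depend on $t$, $j$ and the past. We must bound $\mathbb E\sum_tX_{t,i}r$.

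If $r>0$, then $i$ is far, so it is probed throughout $B$. When it is probed finely, its cap is at most $R<u(2\tilde z_i)$. In either search, on $B$,

$$h_i\le u(2\tilde z_i)\le3\cdot2^{j-3}<z_i .$$

So $i$ is out of reach throughout $B$, and $x-r\le q_{t,i}$. With the convention $0/0=0$, we obtain in all cases

$$r\le r^2/x+q_{t,i}. \tag{10}$$

The last term is covered by (9). To bound the other term, put $\alpha=1/\log_2(2J)$ and

$$Z_t=\sum_{a\le j-3}\Big(\frac{x_a}{\mathbb P_t(\sigma=j)}\Big)^{1-\alpha}\ \ge x .$$

Round $t$ multiplies each nonzero term by $\xi_a^{1-\alpha}$, where $\xi_a$ is the likelihood ratio of $O_t$ under $\{i\in S^\circ,\sigma=a\}$ against $\{\sigma=j\}$. Given the past and $\sigma=j$, this ratio has mean at most 1.

The ratio $\xi_a$ vanishes if there is a coarse cap loss on $B$ with $\tilde\sigma\ge a$. Let $\phi_a$ be the conditional probability of this event. Hölder's inequality gives

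$$\mathbb E_t[\xi_a^{1-\alpha}\mid\sigma=j]\le(1-\phi_a)^\alpha\le1-\alpha\phi_a .$$

The share of term $a$ in $Z_t$ is

$$\frac{(x_a/x)^{1-\alpha}}{\sum_{a'}(x_{a'}/x)^{1-\alpha}}\ge\frac{x_a}{xJ^\alpha}\ge\frac{x_a}{2x}.$$

Let $\bar X=\mathbb E_t[X_{t,i}\mid\sigma=j]$. Comparing two independent draws as in Step 2, now ordered by $\tilde\sigma$, gives $\sum_ax_a\phi_a\ge\bar Xr^2/80$. Consequently,

$$\mathbb E_t[Z_{t+1}\mid\sigma=j]\le Z_t\Big(1-\frac{\alpha\bar Xr^2}{160x}\Big).$$

By concavity, $\log(1+TZ_t)$ does not increase in conditional expectation. When $x\ge1/T$, we have $TZ_t\ge1$, so it decreases by at least $\alpha\bar Xr^2/(320x)$. When $x<1/T$, we have $r^2/x<1/T$.

Averaging over $j$ gives $\mathbb E[Z_1]\le J^2$, because $Z_1\le J/\mathbb P_1(\sigma=j)$. Hence

$$\mathbb E\sum_tX_{t,i}\,r^2/x\le1+320\log_2(2J)\log(1+TJ^2)\le C\big(\sqrt T+\log^2J\big).$$

Sum this over the arms, and combine it with (9), (10), Step 1 and Lemma 3. This gives the required Bayesian bound. ∎

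**Proof of Corollary 2.** Considering the cases $J\le K^2$ and $J>K^2$ shows that $K\log^2(KJ)\le C(K\log^2K+J)$. The upper bound follows from Theorem 3 and (2). For sufficiently small $\gamma/Q$, the term $K\log^2K$ is at most $n\log(Q/\gamma)$.

In the instances of Theorem 2, $S^\star$ belongs to the comparison class. Averaging over their loss sequences therefore gives the lower bound $\Omega(n\log(Q/\gamma))$.

For the other lower bound, let $k=\lfloor K/2\rfloor$ and give every arm the threshold $Q/(k+\frac12)$. At most $k$ arms can be protected. If $\gamma\le Q/(K(K+1))$, every set of $k$ arms belongs to the comparison class.

Let the losses be independent fair coins. Any policy prevents at most $kT/2$ losses in expectation. Form $k$ disjoint pairs of arms, and choose in hindsight the arm with more losses from each pair. This prevents $kT/2+\Omega(k\sqrt T)$ losses in expectation, so the minimax regret is $\Omega(K\sqrt T)$. The larger of the two lower bounds is at least half their sum. ∎
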